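\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,paralist}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\yes}{\textnormal{SEGMENT}}
\newcommand{\no}{\textnormal{NONE}}

\title{Detecting a Conditional Linear Fit Without Finding It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional linear regression asks for a segment of a population, described by
a $k$-DNF over $n$ Boolean attributes, on which a linear rule is accurate.
Finding such a segment takes on the order of $n^k$ examples. We ask how many
examples it takes just to tell a population that has such a segment from one in
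which the Boolean attributes are irrelevant. For the sup norm and arbitrary
distributions, we show that the answer is $\tilde\Theta(n^{4k/5}/\mu)$ for every
constant $k$, where $\mu$ is the probability of the segment. The upper bound is
achieved in polynomial time, and extends to dense rules of bounded norm. The
lower bound rests on a way of hiding any subset of $R$ points in a disjunction
over about $\sqrt R$ attributes. We also show that the polynomial saving
disappears if the rule is accurate only on average over the segment, or if the
segment is described by a $k$-CNF.
\end{abstract}

\section{Introduction}
A linear model that is useless for a population as a whole may be very accurate
on part of it. {\em Conditional linear regression}, introduced by
Juba~\cite{juba17}, is the task of finding such a part together with its model.
Each example has Boolean attributes $\vec x\in\{0,1\}^n$, real attributes
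$\vec y\in\bbR^d$, and a target $z\in\bbR$. We are promised a $k$-DNF $c$ of
probability at least $\mu$ and a sparse vector $\vec a$ such that
$|\langle\vec a,\vec y\rangle-z|\leq\epsilon$ whenever $c(\vec x)=1$. Juba showed
that a nearly as good pair can be found in polynomial time. The main cost in
data is the condition: there are $\Theta(n^k)$ terms to accept or reject, and
$\Omega(n^k/\mu)$ examples are needed to do so.

Before collecting that much data, one would like to know whether there is
anything to find. Perhaps the population is {\em homogeneous}, meaning that
$\vec x$ is independent of $(\vec y,z)$, so that every segment looks like the
whole. Can a much smaller pilot study tell these two situations apart? Running
the search on the small sample will not do, since with $o(n^k)$ examples even a
homogeneous population can exhibit a large $k$-DNF with a perfect empirical fit.
Nor can we test the terms one at a time, since each term of the true condition
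may be too rare to occur even once.

\subsection{Our results}
We show that a polynomially smaller sample is enough, and we determine the
exponent. Say that $\vec a$ {\em fits} an example if
$|\langle\vec a,\vec y\rangle-z|\leq\epsilon$. Throughout, the width $k$ and the
sparsity $s$ are constants, and a tilde hides polylogarithmic factors in the
parameters.

\begin{theorem}[Sample complexity of segment detection]\label{mainthm}
Consider the task of distinguishing a homogeneous population from one for which
some $k$-DNF $c$ and some $s$-sparse $\vec a$ satisfy
\[
\Pr[\vec a\text{ fits}\mid c(\vec x)=1]=1,\qquad \Pr[c(\vec x)=1]\geq\mu,\qquad
\Pr[\vec a\text{ fits}]\leq 1-\gamma .
\]
A polynomial-time algorithm solves this task from
$\tilde O(n^{4k/5}/(\mu\gamma^2))$ examples. For $\mu\leq 1/6$, every algorithm,
regardless of running time, needs $\Omega(n^{4k/5}/(\mu\log^{4k}n))$ examples,
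even when $d=s=1$ and $\gamma=1/3$.
\end{theorem}

The third requirement just says that the segment is special; without it, a
homogeneous population could satisfy the first two. Our test does not depend on
sparsity in an essential way. For dense rules of bounded norm, it detects in
polynomial time any segment on which the expected squared error is below the
population average at each $\vec x$, using a number of examples that is
independent of $d$ (Theorem~\ref{upper}). It does depend on the promise holding
at each point of a $k$-DNF. If the error is small only on average over the
segment, or if the condition is a $k$-CNF, then detection requires
$\tilde\Omega(n^k)$ examples (Theorem~\ref{variants}).

The exponent arises as follows. Let $N$ be the number of terms and $m$ the number
of examples. Terms of probability well above $1/m$ can be examined individually.
For the remaining, rare terms, we measure whether two examples that share a term
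tend to agree on whether the rule fits. The hidden condition contributes about
$1/N$ to this statistic, and no other term can cancel it. The noise comes from
pairs of examples that share many terms at once. A typical example satisfies only
about $N/m$ rare terms, and after we discard those that satisfy many more, the
noise is about $N/m^{5/2}$. The two quantities meet at $m=N^{4/5}$.

Most of the work lies in showing that no other statistic does better. We show
that any subset of $R$ points can be written as a disjunction over
$\tilde O(\sqrt R)$ randomly generated attributes, in such a way that the
attribute values of any logarithmic number of the points reveal essentially
nothing about the subset. An algorithm that sees so few points can learn only from
repetitions, and we mask these with decoys until they leak about $R^{-2}$ bits.
For $k=1$ we can then place about $R^2$ copies of this structure side by side.
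This uses about $R^{5/2}$ attributes and withstands about $R^2$ examples. A
product construction handles larger $k$.

\subsection{Related work}
The model, including the sup-norm promise, is Juba's~\cite{juba17}. Later work
extended the search algorithms to $\ell_p$ losses~\cite{hjlw19} and, under
distributional assumptions, to dense rules~\cite{cjllr20,jl22}. To our knowledge
the detection problem has not been studied in this line of work. Our null
hypothesis is the one behind the randomization tests used to validate discovered
subgroups in data mining~\cite{dk11}. The problem is also a statistical relative
of {\em refutation}, in which one must tell structured labels from random
ones~\cite{vadhan17,kl18}, and of estimating learnability from few
examples~\cite{kv18}.

The closest technical precedent is {\em closeness testing}, which takes
$\Theta(N^{2/3})$ examples on a domain of size
$N$~\cite{bfrsw13,valiant11,cdvv14}. This corresponds to the case of $N$ disjoint
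terms. Together with uniform convergence over $k$-DNFs, it places the complexity
of our problem between $n^{2k/3}$ and about $n^k$, and we know of no better
previous bounds. We borrow two ideas from Batu et al.~\cite{bfrsw13}: treating
frequent and rare items separately, with an $\ell_2$ statistic for the rare ones,
and hiding informative repetitions among uninformative ones. What is new here is
that terms overlap, and our lower bound shows that this changes the exponent.
Diakonikolas, Kane, and Nikishkin~\cite{dkn15} obtained the same exponent $4/5$
for closeness testing with respect to unions of intervals on the line. Their test
uses the order of the examples and their lower bound uses a Ramsey argument on a
very large domain; we know of no reduction between the two problems. Distribution
testing relative to a class of distinguishers is studied in general by Bun,
Desai, and Ferreira Pinto~\cite{bdf26}. Blais, Ferreira Pinto, and
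Harms~\cite{bfh21} proved that for many classes, testing is almost as costly as
learning when the tester must reject {\em every} labeling far from the class.
That is a stronger requirement than ours.

Both of our lower bounds use Chebyshev polynomials to match moments, a standard
device (see, e.g., Wu and Yang~\cite{wy19}). Our hiding lemma is in the spirit of
the secret sharing schemes that Bogdanov et al.~\cite{bivw16} derive from bounded
indistinguishability. Here the secret is an entire subset of the shareholders.

\section{Problem definition and background}

An algorithm receives independent examples from an unknown distribution $D$ over
$\{0,1\}^n\times\bbR^d\times\bbR$. A {\em term} is a conjunction of at most $k$
literals, and $N\leq(2n+1)^k$ denotes the number of terms. Our main task is the
following.

\begin{definition}[Segment detection]\label{detdef}
Given $\epsilon,\mu,\gamma,\delta\in(0,1)$ and examples from $D$, we must, with
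probability at least $1-\delta$, answer \no{} if $\vec x$ is independent of
$(\vec y,z)$, and answer \yes{} if there are a $k$-DNF $c$ and a vector $\vec a$
with at most $s$ nonzero entries such that
\begin{compactenum}
\item $\Pr[\vec a\text{ fits}\mid c(\vec x)=1]=1$,
\item $\Pr[c(\vec x)=1]\geq\mu$, and
\item $\Pr[\vec a\text{ fits}]\leq 1-\gamma$.
\end{compactenum}
\end{definition}
\noindent
Either answer is allowed for other distributions. Thus \no{} is evidence that no
such segment exists, and \yes{} is evidence that the population is not
homogeneous. We will also solve a variant with dense rules and random noise.

\begin{definition}[Pointwise $\ell_2$ segment detection]\label{l2def}
Suppose $\|\vec y\|_2\leq B$ and $|z|\leq B$ for a given $B\geq1$. The task is as
above, except that we must answer \yes{} if there are a $k$-DNF $c$ with
$\Pr[c(\vec x)=1]\geq\mu$ and a vector $\vec a$ with $\|\vec a\|_2\leq B$ such
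that
\[
\bbE\left[(\langle\vec a,\vec y\rangle-z)^2\mid\vec x\right]\leq
\bbE\left[(\langle\vec a,\vec y\rangle-z)^2\right]-\gamma
\quad\text{for every $\vec x$ in the support with }c(\vec x)=1 .
\]
\end{definition}

All of our hard instances have $d=1$, $y\equiv1$, $z\in\{0,1\}$, and
$\epsilon=1/3$, as in the reductions of \cite{juba17}. A rule then fits at most
one of the two values of $z$.

For comparison, we recall the standard reason that {\em search} needs
$\Omega(n^k/\mu)$ examples when $\mu\leq1/3$. Split the attributes into $k$ equal
parts. Spread probability $3\mu$ evenly over the $\lfloor n/k\rfloor^k$ points
that have a single $1$ in each part, and give each of them a fixed, randomly
chosen target. Put the remaining probability on $\vec x=\vec0$ with $z$ a fair
coin. With high probability, the points with target $0$ form a $k$-DNF of
probability at least $\mu$. But $o(n^k/\mu)$ examples reveal the targets of points
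of total probability only $o(\mu)$. By Hoeffding's inequality, if the algorithm
returns a condition of probability at least $\mu/2$, then with high probability
its rule fits at most a $1/2+o(1)$ fraction of that condition.

We next show that the form of the promise in Definitions~\ref{detdef}
and~\ref{l2def} matters. We use a classical fact about extrapolation, which we
will need again in Section~\ref{lowersec}.

\begin{lemma}[Extrapolation]\label{cheb}
Let $h\geq1$ be an integer, $\alpha\in(0,1]$, and $\theta=\alpha/(9h^2)$. There
are $u_0,\ldots,u_h\in[\theta,1]$ and $b_0,\ldots,b_h\in\bbR$ with
$\sum_j|b_j|\leq1+\alpha$ such that $F(0)=\sum_jb_jF(u_j)$ for every polynomial
$F$ of degree at most $h$. In particular, $\sum_jb_j=1$.
\end{lemma}
\begin{proof}
Let $F^*(u)$ be the Chebyshev polynomial of degree $h$ evaluated at
$(1+\theta-2u)/(1-\theta)$, and let $\theta=u_0<\cdots<u_h=1$ be the points with
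$F^*(u_j)=(-1)^j$. The Lagrange coefficient $b_j=\prod_{i\neq j}u_i/(u_i-u_j)$ has
sign $(-1)^j$. Hence
\[
\sum_j|b_j|=F^*(0)=\cosh\left(2h\operatorname{artanh}\sqrt\theta\right)
\leq\cosh\sqrt\alpha\leq1+\alpha,
\]
where we used $\operatorname{artanh}v\leq9v/8$ for $0\leq v\leq1/3$.
\end{proof}

\begin{theorem}[Expected error and $k$-CNF conditions]\label{variants}
Fix $\alpha\in(0,1/2]$. Any algorithm needs $\Omega(n^k/\log^8n)$ examples to
distinguish, with probability $2/3$, a homogeneous distribution from one in which
$y\equiv1$, $z\in\{0,1\}$ takes each value with probability at least $1/3$, and
for some $k$-DNF $c$ both of the following hold:
\begin{compactenum}
\item $\Pr[c(\vec x)=1]\geq1/3$, and the rule $a=0$ has expected squared error at
most $\alpha$ given $c(\vec x)=1$;
\item the $k$-CNF $\neg c$ has probability at least $1/3$, and the rule $a=1$ is
exact on it.
\end{compactenum}
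\end{theorem}
\begin{proof}
Put $h=\lceil\log_2n\rceil$ and apply Lemma~\ref{cheb}. Let $P_0$ be the
distribution proportional to $\sum_{b_j>0}b_j\delta_{u_j}$, and $P_1$ the one
proportional to $\delta_0+\sum_{b_j<0}|b_j|\delta_{u_j}$, where $\delta_u$ is the
point mass at $u$. The two normalizing constants agree, so $P_0$ and $P_1$ have
the same first $h$ moments. Moreover $P_0$ is supported on $[\theta,1]$, and $P_1$
has mass at least $1-\alpha/2$ at $0$. Let $W=\lceil h^4/\theta^2\rceil=O(h^8)$
and $\lambda=1/\sqrt{12hW}\leq1/(2h)$.

\paragraph{Construction.}
Split the attributes into $k$ equal parts, and split the last part into blocks of
size $W$. A {\em cell} consists of one attribute from each of the first $k-1$
parts and one block. There are $K=\Omega(n^k/h^8)$ cells. Independently for each
cell, declare each of the $W$ attributes of its block {\em live} with probability
$1/2$. These choices determine a distribution, sampled as follows. Pick a uniform
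cell, a uniform $z\in\{0,1\}$, and $u\sim P_z$. Set the cell's first $k-1$
attributes to $1$. Independently set each attribute of its block to $1$, with
probability $\lambda u$ if it is live and $1/(2h)$ otherwise. All other attributes
are $0$.

Let $c$ have one term for each cell and each of its live attributes, namely the
conjunction of that attribute with the cell's first $k-1$ attributes. Since $u=0$
forces $c(\vec x)=0$, we have $\Pr[z=1,c(\vec x)=1]\leq\alpha/4$ and
$\Pr[c(\vec x)=0]\geq3/8$. Averaged over the choice of live attributes,
\[
\Pr[z=0,c(\vec x)=0]\leq(1-\lambda\theta/2)^W\leq e^{-h^{3/2}/7}=n^{-\omega(1)}.
\]
Now reset $z$ to $1$ whenever $c(\vec x)=0$. With probability $1-o(1)$ the
resulting distribution has all of the stated properties. The reset affects a
sample of size at most $K$ with probability $o(1)$, so we ignore it below. The
homogeneous distribution is generated in the same way, except that the reported
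target is a fresh fair coin.

\paragraph{Indistinguishability.}
Take $M\leq K$ examples and reveal their cells. A given cell receives more than
$h$ of them with probability at most $1/(h+1)!$, so with probability $1-o(1)$ no
cell does. Fix such an assignment to cells. We show that changing the value of $z$
used to generate one example changes the joint law of all the attribute vectors by
at most $1/\sqrt{h!}$ in total variation. Changing the values one at a time then
shows that the two kinds of sample are within $M/\sqrt{h!}=o(1)$ of each other,
which proves the theorem.

Condition on the values $u$ and the attributes of all the other examples. The
attributes of our example's block remain independently live, say the $j$th with
probability $\beta_j$. Each other example in the cell multiplies the odds of being
live by at most $\max\{2h\lambda,(1-\frac1{2h})^{-1}\}$. The odds are therefore at
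most $(1-\frac1{2h})^{-h}\leq2$, and $\beta_j\leq2/3$. Given our example's $u$, its
bits $X_j$ are independent with means $q_j+\beta_j\lambda u$, where
$q_j=(1-\beta_j)/(2h)\in[\frac1{6h},\frac12]$. Relative to the product measure
with means $q_j$, they have density
\[
\prod_{j=1}^W(1+ug_j),\qquad g_j=\frac{\beta_j\lambda(X_j-q_j)}{q_j(1-q_j)} .
\]
Under that measure the $g_j$ are independent, with mean $0$ and variance at most
$12h\lambda^2=1/W$. Expand the product, and subtract its average over $u\sim P_1$
from its average over $u\sim P_0$. The terms of degree at most $h$ cancel, and the
others are orthogonal. So the difference has squared $L_2$ norm at most
$\sum_{l>h}\binom Wl W^{-l}\leq1/h!$, which gives the claimed bound.
\end{proof}

\section{Algorithms for segment detection}

Both detection tasks reduce to the following one. Each $\vec x$ comes with a
{\em score} $\xi$ in the unit ball of a Euclidean space. Either the score has mean
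zero at every $\vec x$, or it leans in one fixed direction throughout some
$k$-DNF. Algorithm~\ref{alg} distinguishes these cases. It takes a bound $t\leq N$
on the number of terms in the $k$-DNF; until Section~\ref{challenge} we only need
$t=N$. Its parameters are
\begin{equation}\label{params}
\Lambda=\frac{64\ln(100N)}{\gamma^2},\qquad
m=\left\lceil\frac{30(Nt)^{2/5}\Lambda^{3/5}}{\mu\gamma^{4/5}}\right\rceil,\qquad
w=\frac{8N\Lambda}{\mu m},\qquad
\tau=\frac{\gamma^2\mu^2}{4t}.
\end{equation}
Note that $m=O((Nt)^{2/5}\log^{3/5}N/(\mu\gamma^2))$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{Parameters $\mu,\gamma,t$ and four batches of $m$ pairs $(\vec x,\xi)$.}
\Output{\yes{} or \no{}.}
\Begin{
Call a term {\em common} if at least $2\Lambda$ members of batch 1 satisfy it, and
{\em rare} otherwise.\;
\ForAll{common terms $T$}{
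  Let $\bar\xi_T$ be the mean score of the members of batch 2 that satisfy $T$
  (zero if there are none).\;
  \lIf{$\|\bar\xi_T\|_2\geq\gamma/2$}{\Return{\yes}}
}
Let $\psi(\vec x)\in\{0,1\}^N$ be the indicator vector of the rare terms that
$\vec x$ satisfies if there are at most $w$ of them, and $\psi(\vec x)=0$
otherwise.\;
Let $\bar G_3$ and $\bar G_4$ be the means of $G=\psi(\vec x)\otimes\xi$ over
batches 3 and 4.\;
\lIf{$\langle\bar G_3,\bar G_4\rangle\geq\tau/2$}{\Return{\yes}}
\Return{\no}
}
\caption{Trim-and-correlate}\label{alg}
\end{algorithm}

\begin{lemma}\label{core}
Suppose that the $4m$ input pairs are independent and that their vectors $\vec x$
are identically distributed.
\begin{compactenum}[(a)]
\item If every pair has $\bbE[\xi\mid\vec x]=0$, then Algorithm~\ref{alg} returns
\no{} with probability at least $3/4$.
\item Suppose that the pairs are identically distributed, and that for some unit
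vector $e$ and some $k$-DNF $c$ with at most $t$ terms and probability at least
$\mu$, we have $\langle e,\bbE[\xi\mid\vec x]\rangle\geq\gamma$ whenever
$c(\vec x)=1$. Then it returns \yes{} with probability at least $3/4$.
\end{compactenum}
\end{lemma}
\begin{proof}
Write $p_T=\Pr[T(\vec x)=1]$. We first dispose of the common terms, and then
analyze the final statistic $Y=\langle\bar G_3,\bar G_4\rangle$.

\paragraph{Common terms.}
By Chernoff bounds, a term with $p_T<\Lambda/m$ is called common, or a term with
$p_T>4\Lambda/m$ is called rare, with probability at most $e^{-\Lambda/3}$. A term
with $p_T\geq\Lambda/m$ is satisfied by fewer than $\Lambda/2$ members of batch 2
with probability at most $e^{-\Lambda/8}$. Given that at least $\Lambda/2$ members
satisfy it, $\|\bar\xi_T-\bbE[\xi\mid T]\|_2$ has expectation at most
$\sqrt{2/\Lambda}\leq\gamma/4$. By McDiarmid's inequality, it reaches $\gamma/2$
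with probability at most $e^{-\Lambda\gamma^2/64}$. Each of these three
probabilities is at most $1/(100N)$. So with probability at least $0.97$, every
rare term has $p_T\leq4\Lambda/m$, and every common term has
$\|\bar\xi_T-\bbE[\xi\mid T]\|_2<\gamma/2$. Fix the first two batches so that this
holds.

In case (a) the loop does not return. In case (b) it returns \yes{} if any term of
$c$ is common, so we may assume that all terms of $c$ are rare.

\paragraph{The noise.}
Let $G$ and $G'$ come from two different pairs, with attribute vectors $\vec x$
and $\vec x'$. Since
$|\langle G,G'\rangle|\leq\langle\psi(\vec x),\psi(\vec x')\rangle\leq w$,
\[
\bbE\langle G,G'\rangle^2\leq w\,\bbE\langle\psi(\vec x),\psi(\vec x')\rangle
=w\|\bbE\psi(\vec x)\|_2^2\leq wN\left(\frac{4\Lambda}m\right)^2=m^2V,
\quad\text{where }V=\frac{128N^2\Lambda^3}{\mu m^5}.
\]
Our choice of $m$ gives $V\leq10^{-4}\tau^2$.

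\paragraph{Soundness.}
In case (a) the vectors $G$ are independent with mean zero. So $Y$ is the average
of $m^2$ uncorrelated inner products of mean zero, and $\bbE Y^2\leq V$. Hence
$\Pr[Y\geq\tau/2]\leq4V/\tau^2<0.01$.

\paragraph{Completeness.}
In case (b), let $g=\bbE G$ and $\Delta=\bbE Y=\|g\|_2^2$. The expected number of
rare terms satisfied by $\vec x$ is at most $4N\Lambda/m=\mu w/2$, so it exceeds
$w$ with probability at most $\mu/2$. Therefore
$\sum_{T\in c}\bbE\psi_T(\vec x)\geq\mu/2$. For $T\in c$, the event
$\psi_T(\vec x)=1$ is determined by $\vec x$ and implies $c(\vec x)=1$. Because
the promise holds pointwise, it follows that
$\langle e,\bbE[\psi_T(\vec x)\xi]\rangle\geq\gamma\,\bbE\psi_T(\vec x)$. By the
Cauchy--Schwarz inequality,
\[
\Delta\geq\gamma^2\sum_{T\in c}\left(\bbE\psi_T(\vec x)\right)^2\geq
\frac{\gamma^2\mu^2}{4t}=\tau .
\]
The covariance matrix $\Sigma$ of $G$ satisfies
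$0\preceq\Sigma\preceq\bbE[GG^\top]$, so
$\operatorname{tr}\Sigma^2\leq\bbE\langle G,G'\rangle^2\leq m^2V$. Thus
\[
\operatorname{Var}Y=\frac{2g^\top\Sigma g}m+\frac{\operatorname{tr}\Sigma^2}{m^2}
\leq2\Delta\sqrt V+V\leq0.0201\Delta^2 ,
\]
and Chebyshev's inequality gives $\Pr[Y<\tau/2]\leq\Pr[Y<\Delta/2]<0.1$.
\end{proof}

\begin{theorem}[Detection -- full statement of the upper bound in
Theorem~\ref{mainthm}]\label{upper}
Segment detection and pointwise $\ell_2$ segment detection can be solved using,
respectively,
\[
O\left(\frac{n^{4k/5}\log^{3/5}n}{\mu\gamma^2}\log\frac{dn}{\mu\gamma\delta}\right)
\qquad\text{and}\qquad
O\left(\frac{B^8n^{4k/5}\log^{3/5}n}{\mu\gamma^2}\log\frac2\delta\right)
\]
examples, in time polynomial in the total bit length of the examples.
\end{theorem}
\begin{proof}
Write $v=(\vec y,z)$. We group the examples in twos and drop the second attribute
vector of each group, obtaining independent triples $(\vec x,v,v')$. Each triple
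will supply one pair $(\vec x,\xi)$. If we run Algorithm~\ref{alg} on $q$ disjoint
sets of pairs and take the majority, the error probability in Lemma~\ref{core}
falls to $e^{-q/8}$. This uses $M=8mq$ examples.

\paragraph{Dense rules.}
Use the score $\xi=(vv^\top-v'v'^\top)/(4B^2)$, which has Frobenius norm at most
$1$. In a homogeneous population, $\bbE[\xi\mid\vec x]=0$. If $c$ and $\vec a$ are
as in Definition~\ref{l2def}, put $\bar a=(\vec a,-1)$ and
$e=-\bar a\bar a^\top/\|\bar a\|_2^2$. Whenever $c(\vec x)=1$,
\[
\langle e,\bbE[\xi\mid\vec x]\rangle=
\frac{\bbE\langle\bar a,v\rangle^2-\bbE[\langle\bar a,v\rangle^2\mid\vec x]}
{4B^2\|\bar a\|_2^2}\geq\frac\gamma{8B^4}.
\]
We apply Lemma~\ref{core} with $\gamma/(8B^4)$ in place of $\gamma$, and take
$q=O(\log(2/\delta))$. The algorithm never needs to know $\vec a$.

\paragraph{Sparse rules under the sup norm.}
Let $f_{\vec a}(v)\in\{0,1\}$ indicate whether $\vec a$ fits $v$. From the
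unordered collection of the $M$ sampled vectors $v$, we compute a list $\calL$ of
$s$-sparse rules that realizes every pattern of values that an $s$-sparse rule can
give to $f$ on those vectors. For each support, the pattern is determined by the
signs in $\{-,0,+\}$ of $2M$ affine functions on $\bbR^s$. There are at most
$\sum_{i\leq s}2^i\binom{2M}i\leq(4M+1)^s$ such sign vectors. They can be listed,
with witnesses, by adding the functions one at a time and checking each extension
by linear programming. So $|\calL|\leq d^s(4M+1)^s$.

For each $\vec a\in\calL$ we run the majority test with the scores
$\xi=(f_{\vec a}(v)-f_{\vec a}(v'))/2$ and with $\gamma/2$ in place of $\gamma$.
We answer \yes{} if any of these tests does. We choose $q=O(\log(dm/\delta))$ so
that $d^s(4M+1)^se^{-q/8}\leq\delta$.

If $c$ and $\vec a$ are as in Definition~\ref{detdef}, then the scores of $\vec a$
have $\bbE[\xi\mid\vec x]\geq\gamma/2$ whenever $c(\vec x)=1$. Some rule in
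$\calL$ has exactly the same scores on the sample, so by Lemma~\ref{core}(b) we
answer \yes{} with probability at least $1-\delta$.

If the population is homogeneous, condition on the unordered pairs $\{v,v'\}$.
This fixes $\calL$. The orders within the pairs are still uniformly random, and
they are independent of each other and of the vectors $\vec x$. Swapping a pair
negates its score. So Lemma~\ref{core}(a) applies to each rule in $\calL$, and a
union bound finishes the proof.
\end{proof}

\section{A matching lower bound}\label{lowersec}

Think of a table with $R$ rows, and identify a Boolean column with the set of rows
in which it is $1$. A set $A$ of rows is a disjunction of columns if each of its
rows lies in some column contained in $A$. The next lemma lets us arrange this
with $\tilde O(\sqrt R)$ random columns, while any few rows of the table look the
same whatever $A$ is. It would not be enough to mix small random subsets of $A$
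with columns of pure noise, since two rows of $A$ would then overlap slightly too
often. We distort the noise to cancel all such effects.

\begin{lemma}[Hiding a set in a disjunction]\label{hide}
Let $R,h\geq1$ be integers, $0<\eta\leq1/e$, and
\[
\rho=\frac1{72h^2\sqrt{R\ln(1/\eta)}} .
\]
There are distributions $\calK$ and $\calK_A$, for $A\subseteq[R]$, over subsets
$C\subseteq[R]$ such that for every $A$:
\begin{compactenum}
\item for each $r\in A$, $\Pr_{C\sim\calK_A}[r\in C\subseteq A]\geq\rho/5$; and
\item for each $H\subseteq[R]$ with $|H|\leq h$, the laws of $C\cap H$ under
$\calK_A$ and under $\calK$ are within total variation distance $\eta$.
\end{compactenum}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{cheb} with $\alpha=1$, and put
$p_j=u_j/2\in[\frac1{18h^2},\frac12]$ and $\beta=\sum_j|b_j|\in[1,2]$. We still
have $F(0)=\sum_jb_jF(p_j)$ for polynomials of degree at most $h$. Let $\pi_p$ be
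the distribution that includes each row independently with probability $p$. Let
$\pi_p^A$ be the same, except that rows of $A$ have probability $p+\rho$. Define
\[
\calK=\frac1\beta\sum_j|b_j|\pi_{p_j}\qquad\text{and}\qquad
\nu=\pi_0^A+\sum_j\left(2|b_j|\pi_{p_j}-b_j\pi^A_{p_j}\right).
\]
The signed measure $\nu$ has total mass $2\beta$. If $|H|\leq h$, the probability
under $\pi_p^A$ of each value of $C\cap H$ is a polynomial in $p$ of degree at most
$h$. So $\pi_0^A$ and $\sum_jb_j\pi^A_{p_j}$ have the same marginal on $H$, and
hence so do $\nu$ and $2\beta\calK$.

We claim that $\nu$ is almost nonnegative. The $j$th summand can be negative only
at sets $C$ with $\pi^A_p(C)>2\pi_p(C)$, where $p=p_j$. Let $X_r$ indicate whether
$r\in C$. The inequality $\ln(1+v)\leq v$ gives
\[
\ln\frac{\pi_p^A(C)}{\pi_p(C)}\leq\frac\rho{p(1-p)}\sum_{r\in A}(X_r-p),
\qquad\text{and}\qquad
\frac\rho{p(1-p)}\leq36h^2\rho=\frac1{2\sqrt{R\ln(1/\eta)}}.
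\]
So at such sets, $\sum_{r\in A}(X_r-p)>2\ln2\cdot\sqrt{R\ln(1/\eta)}$. Under
$\pi_p^A$ this sum has mean at most $R\rho\leq\sqrt R/72$, and so it must exceed
its mean by at least $\sqrt{R\ln(1/\eta)}$. By Hoeffding's inequality this has
probability at most $\eta$. Therefore the negative part of the $j$th summand has
mass at most $|b_j|\eta$.

Now replace each summand by its positive part. This adds to $\nu$ a nonnegative
measure of some mass $\zeta\leq\beta\eta\leq1$. Let $\calK_A$ be the result
divided by $2\beta+\zeta\leq5$. Then $\calK_A\geq\pi_0^A/5$, which gives the first
property. The marginal of $\calK_A$ on $H$ is within
$\zeta/(2\beta+\zeta)\leq\eta$ of that of $\calK$, which gives the second.
\end{proof}

\begin{theorem}[Full statement of the lower bound in Theorem~\ref{mainthm}]
\label{lower}
For every constant $k$ and every $\mu\leq1/6$, segment detection with $d=s=1$ and
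$\epsilon=\gamma=\delta=1/3$ requires $\Omega(n^{4k/5}/(\mu\log^{4k}n))$ examples.
So does pointwise $\ell_2$ segment detection with $B=1$.
\end{theorem}
\begin{proof}
We construct a random distribution $D_1$ that has a segment with probability
$1-o(1)$, and a random distribution $D_0$ that is always homogeneous. We then show
that their samples, averaged over the constructions, are within total variation
distance $o(1)$. Let
\[
h=\lceil\log_2n\rceil,\quad J=\lfloor n^{4/5}/h^4\rfloor,\quad K=J^k,\quad
R=\lceil h^4\sqrt J\rceil,\quad\eta=n^{-k-1},\quad
W=\lceil5\ln(20k)/\rho\rceil,
\]
where $\rho$ is given by Lemma~\ref{hide}. Then
$W=O(h^{5/2}\sqrt R)=O(h^{9/2}J^{1/4})$, and so $2kJW=O(n/\sqrt h)$. For large $n$
we can therefore set aside an attribute $x_{i,j,e,l}$ for each $i\in[k]$,
$j\in[J]$, $e\in\{\pm1\}$, and $l\in[W]$. The other attributes will always be $0$.

\paragraph{Construction.}
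A {\em cell} is now a tuple $(j_1,\ldots,j_k)\in[J]^k$, and an {\em individual} is
a tuple of rows $\vec r\in[R]^k$. Independently for each of the $K$ cells, we
choose the following.
\begin{compactenum}
\item A list of $h$ independent uniform individuals, called {\em decoys}.
\item Independent uniform signs $\sigma_i(r)\in\{\pm1\}$ for $i\in[k]$ and
$r\in[R]$. We then reset $\sigma_1(r)$ to $0$ for each $r$ that is the first row of
a decoy.
\item Independent columns $C_{i,e,l}\sim\calK_{\sigma_i^{-1}(e)}$ for $i\in[k]$,
$e\in\{\pm1\}$, and $l\in[W]$. We call $C_{i,e,l}$ {\em pure} if it is contained
in $\sigma_i^{-1}(e)$.
\end{compactenum}
An example from $D_1$ has $y=1$ and $z=(1-\ell)/2$, where $\vec x$ and the label
$\ell\in\{\pm1\}$ are drawn as follows. With probability $1-6\mu$ the example is
{\em idle}: $\vec x=\vec0$ and $\ell$ is uniform. Otherwise we pick a uniform cell
$(j_1,\ldots,j_k)$ and use that cell's decoys, signs, and columns. With probability
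$1/2$ the example is {\em ordinary}, and its individual $\vec r$ is uniform in
$[R]^k$. Otherwise $\vec r$ is a uniformly chosen entry of the list of decoys. We
set $x_{i,j,e,l}=1$ exactly when $j=j_i$ and $r_i\in C_{i,e,l}$, and we draw $\ell$
with mean $\prod_i\sigma_i(r_i)$. The distribution $D_0$ is the same, except that
$\ell$ is always a fresh uniform sign. Clearly $D_0$ is homogeneous.

\paragraph{The segment.}
Let $c$ contain the term $\bigwedge_{i=1}^kx_{i,j_i,e_i,l_i}$ whenever
$\prod_ie_i=1$ and the $k$ columns $C_{i,e_i,l_i}$ of the cell $(j_1,\ldots,j_k)$
are all pure. An example that satisfies this term comes from that cell and has
$\sigma_i(r_i)=e_i$ for all $i$. It thus has $\ell=1$ and $z=0$. So the rule $a=0$
is exact on $c$.

Averaged over the construction, an example from a given cell is ordinary and has
$\prod_i\sigma_i(r_i)=1$ with probability at least $\frac14(1-h/R)$. It then
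satisfies $c$ unless for some $i$, the row $r_i$ lies in none of the pure columns
$C_{i,\sigma_i(r_i),l}$. By Lemma~\ref{hide}, this exception has probability at
most $k(1-\rho/5)^W\leq1/20$. So for large $n$, the expected fraction of a cell
that satisfies $c$ is at least $1/5$. By symmetry, the expected fraction with
$z=1$ is $1/2$. The cells are independent and $K\to\infty$, so with probability
$1-o(1)$ we have $\Pr_{D_1}[c(\vec x)=1]\geq\mu$ and $\Pr_{D_1}[z=1]\geq1/3$. Both
definitions then require the answer \yes.

\paragraph{Indistinguishability part 1: Removing the attributes.}
Take $M\leq K/(6\mu)$ examples. We reveal which of them are idle, and the cell and
individual of each of the others. As before, a cell receives more than $h$ examples
with probability at most $1/(h+1)!$, and so with probability $1-o(1)$ no cell does.
The assignment to cells has the same law under $D_0$ and $D_1$, and is independent
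of the construction. Fix an assignment with at most $h$ examples in each cell. The
data from different cells are now independent, and the idle examples carry no
information.

The sample depends on each column only through its restriction to at most $h$
rows, and these rows are determined by the individuals. Given the decoys, signs,
individuals, and labels, the columns are still independent with their original
laws. By Lemma~\ref{hide}, we may replace all of them by independent draws from
$\calK$. This changes the law of the sample by at most $2kWK\eta\leq1/n$, both for
$D_0$ and for $D_1$. After the replacement, the attributes are generated from the
individuals by the same random process in both cases. It therefore suffices to
compare the laws of the individuals and labels.

\paragraph{Indistinguishability part 2: Masking the repetitions.}
Fix a cell, let $\mathbf r$ be the sequence of individuals of its examples, and let
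$\ell_u$ be the label of its $u$th example. The law of $\mathbf r$ is the same in
both cases, and under $D_0$ the labels are uniform given $\mathbf r$. By Parseval's
identity, the $\chi^2$-divergence between the two laws for this cell is
\[
\chi^2=\sum_{S\neq\emptyset}\bbE\left[\phi_S(\mathbf r)^2\right],\qquad
\text{where }\phi_S(\mathbf r)=\bbE_{D_1}\Big[\prod_{u\in S}\ell_u\ \Big|\
\mathbf r\Big]
\]
and $S$ ranges over sets of examples in the cell. Let $E_S$ be the event that all
examples in $S$ are ordinary and that, for each $i$, every row occurs an even
number of times as the $i$th row of an example in $S$. Condition on the decoys, on
$\mathbf r$, and on which examples are ordinary, and average over the signs and
labels. The product $\prod_{u\in S}\ell_u$ then has mean $0$ or $1$, and it has
mean $0$ unless $E_S$ holds. Hence
\[
0\leq\phi_S(\mathbf r)\leq\Pr[E_S\mid\mathbf r].
\]
In particular, sets of odd size contribute nothing. A set of size $2j$ has at most
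$h^j$ perfect matchings, so $\Pr[E_S]\leq(h/R)^{jk}$. There are at most $h^{2j}$
such sets. For large $n$, the sets of size at least four therefore contribute at
most
\[
\sum_{j\geq2}\left(\frac{h^{k+2}}{R^k}\right)^j\leq\frac{2h^{2k+4}}{R^{2k}}.
\]

For a pair $S=\{u,v\}$ we have $\Pr[E_S]\leq R^{-k}$, which alone is too weak.
However, a repeated individual is almost always a decoy: we claim that
$\Pr[E_S\mid\mathbf r]\leq h^2/R^k$ for every $\mathbf r$. We may assume that $u$
and $v$ have the same individual in $\mathbf r$. Let $\omega$ record the
{\em source} of each example, which is either ``ordinary'' or a position in the
list of decoys. Given $\omega$, the sequence $\mathbf r$ is generated by drawing one
independent uniform individual for each ordinary example and one for each position
in use. If $u$ and $v$ are ordinary in $\omega$, let $\omega'$ be obtained by
assigning both of them to the first unused position. Such a position exists because
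the cell has at most $h$ examples. The map $\omega\mapsto\omega'$ is injective, and
\[
\Pr[\omega']=\Pr[\omega]/h^2,\qquad
\Pr[\mathbf r\mid\omega']=R^k\Pr[\mathbf r\mid\omega].
\]
Summing over $\omega$ gives $\Pr[E_S,\mathbf r]\leq(h^2/R^k)\Pr[\mathbf r]$, as
claimed. It follows that
$\bbE[\phi_S^2]\leq(h^2/R^k)\Pr[E_S]\leq h^2/R^{2k}$ for each of the at most $h^2$
pairs.

Since $R^{2k}\geq h^{8k}K$, we obtain
\[
\chi^2\leq\frac{3h^{2k+4}}{R^{2k}}\leq\frac3{h^2K}.
\]
The Kullback--Leibler divergence is at most the $\chi^2$-divergence, and it adds
over the $K$ independent cells, for a total of at most $3/h^2$. By Pinsker's
inequality the total variation distance is $o(1)$. So no algorithm that uses at
most $K/(6\mu)=\Omega(n^{4k/5}/(\mu\log^{4k}n))$ examples can be correct with
probability $2/3$ in both cases.
\end{proof}

\section{Challenge: detecting short conditions}\label{challenge}

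The conditions in our lower bound have many terms, whereas a condition meant to be
read by a person should have few. Our arguments give the following partial answer
for conditions with at most $t$ terms.

\begin{theorem}
Let $2\leq t\leq n^k$, $\mu\leq1/6$, and $\epsilon=\gamma=\delta=1/3$. If the
$k$-DNF in Definition~\ref{detdef} has at most $t$ terms, then
$\tilde O((tn^k)^{2/5}/\mu)$ examples suffice for segment detection in polynomial
time. For all sufficiently large $t$, $\tilde\Omega(t^{4/5}/\mu)$ examples are
necessary.
\end{theorem}
\begin{proof}
For the upper bound, use this value of $t$ in (\ref{params}) and repeat the proof
of Theorem~\ref{upper}. For the lower bound, apply Theorem~\ref{lower} to
$\lfloor t^{1/k}\rfloor$ of the attributes and fix the others to $0$. The monotone
$k$-DNF in its proof then has at most $t$ terms.
\end{proof}

These bounds meet only when $t$ is close to $n^k$. For $t$ polynomially smaller
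than $n^{2k/3}$ the upper bound is not the best possible, since uniform
convergence over the $t$-term formulas needs only $\tilde O(t/\mu)$ examples. We
leave open the optimal trade-off between $t$ and $n$, and in particular how many
terms a condition must have before it becomes polynomially cheaper to detect than
to find.

Our lower bounds also rely on the distribution of $\vec x$ being unknown. If
unlabeled examples are free, an algorithm can reconstruct the entire table in
Lemma~\ref{hide}, and the set is no longer hidden. It would be interesting to know
how many labeled examples detection requires in that setting.

\end{document}
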